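# Continuation Methods for Positive Z-eigenpairs Can Be Exponentially Slow from Every Regular Rank-One Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuo, Lin and Liu compute a nonnegative Z-eigenpair of a nonnegative tensor by following a linear homotopy from a positive rank-one tensor. We show that no choice of this start keeps the solution curve short in general. For every fixed order $m\geq3$ we construct positive nonsymmetric tensors of arbitrarily large dimension $n$, with polynomially bounded integer entries and exactly one positive Z-eigenpair. From every positive rank-one start that satisfies the usual regularity assumption, the curve has length $2^{\Omega(n)}$ and $2^{\Omega(n)}$ turning points. The number of turning points is never more than $2^{O(n)}$. For a second family of positive tensors, all regular starts lead to the same eigenpair, and computing that eigenpair is PSPACE-hard. Restarting the method can miss exponentially many other eigenpairs.

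## 1. Introduction

Let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$. A Z-eigenpair of $\mathcal A\in\mathbb R^{[m,n]}$ is a real solution of $\mathcal A\mathbf x^{m-1}=\lambda\mathbf x$, $\|\mathbf x\|=1$ [19]. Nonnegative tensors always have a nonnegative Z-eigenpair and may have several [7]. These eigenpairs describe stationary distributions of spacey random walks [2] and multilinear PageRank vectors [13].

For symmetric tensors one can use the shifted power method of Kolda and Mayo [15]. For nonsymmetric tensors, power and Newton iterations can fail even when the nonnegative eigenpair is unique [13]. Complex homotopies compute all eigenpairs [8], or one complex eigenpair at low average cost [4], but they do not single out a nonnegative one.

Kuo, Lin and Liu [16] addressed this with a probability-one homotopy in the sense of Chow, Mallet-Paret and Yorke [9]. They deform a generic positive rank-one tensor into $\mathcal A$ and follow a curve of positive eigenpairs. Further eigenpairs are sought by restarting and by following curves backward. A closely related method for multilinear PageRank was studied by Bucci and Poloni [5]; see also [17]. No curve tabulated in [16] has more than two turning points. That paper ends by asking how the norm of the starting vector should be chosen to reduce the work.

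The closest earlier lower bounds are due to Goldberg, Papadimitriou and Savani [14]. For fixed point homotopies between maps given by circuits, with a start prescribed by the reduction, they proved that the endpoint is PSPACE-complete to compute and that the curve can reverse direction exponentially often. They also proved hardness for each of the finitely many starts of the Lemke–Howson algorithm, strengthening a result of Savani and von Stengel [20]. In our setting the start ranges over a continuum. It may depend on $\mathcal A$ in any way, and it may be arbitrarily close to a solution.

Call a positive rank-one start *admissible* if zero is a regular value of the homotopy. This is the regularity condition used in [16], and almost every start satisfies it. For each fixed $m\geq3$ we prove the following.

* For *the cost of continuation*:
  1. There are positive tensors with polynomially bounded integer entries and a unique positive Z-eigenpair for which every admissible start gives a curve of length $2^{\Omega(n)}$ with $2^{\Omega(n)}$ turning points (see Theorem 4.2).
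  2. No admissible curve has more than $2^{O(n)}$ turning points (see Proposition 2.3). The norm of the starting vector affects neither their number nor the path of the eigenvector (see Lemma 2.1).
* For *the eigenpairs that are found*:
  1. There are positive tensors for which all admissible starts lead to one eigenpair, and it is PSPACE-hard to decide which of two given entries of that eigenvector is larger (see Theorem 4.3).
  2. Restarting and tracking backward can find just one of $2^{\Omega(n)}$ regular positive Z-eigenpairs, however many admissible starts are used (see Corollary 4.4).
* For *moving starts*: in the PageRank form of the homotopy, the length bound and the hardness persist when the starting vector varies smoothly with the parameter, provided the homotopy is regular (see Theorem 4.5).

Our tensors are nonsymmetric. The results concern the continuation method, and do not assert that finding some eigenpair of these tensors is hard.

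The main new ingredient is a Markov chain on 16 states that we call a *clock*. Its part of the homotopy reduces to a scalar cubic equation. At the end of the homotopy the only root is zero. At a certain earlier parameter value, every root near zero has the wrong orientation, whatever the start. The curve must therefore leave the neighborhood of zero and then return, and this motion drives a long computation.

The other ingredients adapt known ideas. Driving a computation by one switch variable comes from [14], and simulating gates by equilibrium conditions comes from [10]. Our recursion is in the style of reversible computation [1] and stores bits in Earle latches [11]. The cubic with slow linear feedback is modeled on FitzHugh's equations [12].

Section 2 collects notation and general facts about the homotopy. Section 3 constructs the tensors and describes their eigenpairs. Section 4 analyzes the solution curves, and Section 5 concludes.

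## 2. Preliminaries

We write $\mathbf e$ for the vector of ones, $\Delta=\{\mathbf p>0:\mathbf e^\top\mathbf p=1\}$, and $\|\cdot\|$ for the 2-norm. A *generator* is a matrix with nonnegative off-diagonal entries and zero column sums. Its $(i,j)$ entry is the rate of jumps from $j$ to $i$ in a continuous-time Markov chain.

### 2.1. Tensor eigenvalues and eigenvectors

For $\mathcal A\in\mathbb R^{[m,n]}$, put
$$(\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m}\mathcal A_{i,i_2,\dots,i_m}x_{i_2}\cdots x_{i_m}.$$
A Z-eigenpair is *regular* if the Jacobian of $(\mathcal A\mathbf x^{m-1}-\lambda\mathbf x,\ \mathbf x^\top\mathbf x-1)$ is invertible there. Let $J$ be the Jacobian of $\mathcal A\mathbf x^{m-1}$ and let $\Pi=I-\mathbf x\mathbf x^\top$. Regularity means that $\Pi J\Pi-\lambda I$ is invertible on $\mathbf x^\perp$.

Every nonnegative Z-eigenpair of a positive tensor is positive. A nonnegative tensor is *stochastic* if its sums over the first index all equal 1.

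### 2.2. Linear homotopies

Let $\mathcal A\geq0$ and let $\mathcal A_0=\mathbf a_1\circ\cdots\circ\mathbf a_m$ be an outer product of positive vectors. Consider
$$H(\mathbf x,\lambda,t)=\begin{pmatrix}\mathcal A(t)\mathbf x^{m-1}-\lambda\mathbf x\\ \mathbf x^\top\mathbf x-1\end{pmatrix}=\mathbf 0,\qquad \mathcal A(t)=(1-t)\mathcal A_0+t\mathcal A.\tag{2.1}$$
The start $\mathcal A_0$ is *admissible* if $\mathbf 0$ is a regular value of $H$ on $\mathbb R^{n+1}_{>0}\times(0,1)$.

For an admissible start, the positive solution at $t=0$ continues to an analytic arc along which $t\to1$ [16, Theorem 3.4]. That theorem is stated for generic $\mathbf a_1=\dots=\mathbf a_m$. Its proof uses only admissibility and three facts that hold for all positive $\mathbf a_k$: the solutions are bounded, none lies on the boundary of the orthant for $t<1$, and the positive solution at $t=0$ is unique and regular. We call this arc the *solution curve*. A *turning point* is a local extremum of $t$ in its interior.

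**Lemma 2.1.** *Multiplying $\mathcal A_0$ and $\mathcal A$ by positive numbers does not change admissibility, the path traced by $\mathbf x$, or the number of turning points.*

*Proof.* The tensor $(1-t)\alpha\mathcal A_0+t\beta\mathcal A$ is a positive multiple of $\mathcal A(t')$, where $t'=\beta t/(\alpha(1-t)+\beta t)$. The map $t\mapsto t'$ is an increasing diffeomorphism of $[0,1]$, and the multiple only rescales $\lambda$. ∎

Suppose now that $\mathcal A$ is stochastic. Fix $h>0$ and write $\mathcal A\mathbf p^{m-1}=\mathbf p+hV(\mathbf p)$ on $\Delta$. Put
$$\mathbf c=\frac{\mathbf a_1}{\mathbf e^\top\mathbf a_1},\qquad \kappa(\mathbf p)=(\mathbf e^\top\mathbf a_1)\prod_{k=2}^m\mathbf a_k^\top\mathbf p,\qquad \mathbf r(\mathbf p,\mu)=V(\mathbf p)-\mu(\mathbf p-\mathbf c).$$

**Lemma 2.2.** *The substitution*
$$\mathbf p=\frac{\mathbf x}{\mathbf e^\top\mathbf x},\qquad \frac{1-t}{t}=\frac{h\mu}{\kappa(\mathbf p)}\tag{2.2}$$
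*identifies the positive solutions of (2.1) for $0<t\leq1$ with the zeros of $\mathbf r$ in $\Delta\times[0,\infty)$. The start is admissible if and only if $D\mathbf r$ maps onto $\mathbf e^\perp$ at every zero with $\mu>0$. This holds for almost every $\mathbf c$. A positive Z-eigenpair of $\mathcal A$ is regular if and only if $DV$ is invertible on $\mathbf e^\perp$ there.*

*Proof.* Use $\mathbf p$ as a coordinate on the positive part of the sphere, and put $\Lambda=\lambda(\mathbf e^\top\mathbf x)^{2-m}$. After division by $(\mathbf e^\top\mathbf x)^{m-1}$, the first block of (2.1) becomes
$$(1-t)\kappa(\mathbf p)\mathbf c+t\mathcal A\mathbf p^{m-1}-\Lambda\mathbf p=\mathbf 0.$$
Summing the entries gives $\Lambda=(1-t)\kappa(\mathbf p)+t$. Eliminating $\Lambda$ leaves $th\,\mathbf r(\mathbf p,\mu)=\mathbf 0$. These steps preserve the corank of the Jacobian. Finally $D_{\mathbf c}\mathbf r=\mu I$, so the parameterized Sard theorem [9] gives admissibility for almost every $\mathbf c$. ∎

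Along the solution curve, $\mu$ starts at $+\infty$ and tends to $0$.

### 2.3. Basic properties of solution curves

**Proposition 2.3.** *Let $\mathcal A\geq0$ and let $\mathcal A_0$ be admissible. The solution curve converges to a Z-eigenpair of $\mathcal A$ and has at most $m(2m-1)^{2n+2}$ turning points.*

*Proof.* The curve is a bounded semialgebraic set of dimension one, so its closure contains only finitely many further points [3, Proposition 2.8.13]. Its accumulation points at $t=1$ form a connected set. Hence there is exactly one, and it solves (2.1).

A real algebraic set in $\mathbb R^k$ defined by equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ components [18]. Apply this to
$$H=\mathbf 0,\qquad (D_{\mathbf x,\lambda}H)\mathbf v=\mathbf 0,\qquad \mathbf v^\top\mathbf v=1,$$
with $d=m$ and $k=2n+3$. On the curve, $D_{\mathbf x,\lambda}H$ is singular exactly where the derivative of $t$ vanishes. These points are isolated because $t$ is analytic and nonconstant. Distinct turning points therefore lie under distinct components. ∎

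The convergence statement was conjectured in [16]. For some tensors, a start near a solution does give a simple curve.

**Proposition 2.4.** *Let $(\lambda_*,\mathbf x_*)$ be a positive Z-eigenpair of $\mathcal A\geq0$ at which $\Pi J\Pi$ has no real eigenvalue $\geq\lambda_*$. If $\mathbf a$ is close enough to $\mathbf x_*$, then the branch starting from $\mathbf a\circ\cdots\circ\mathbf a$ is a graph over $t\in[0,1]$ and ends at $(\lambda_*,\mathbf x_*)$.*

*Proof.* For $\mathbf a=\mathbf x_*$, the branch is $\mathbf x=\mathbf x_*$, $\lambda=1-t+t\lambda_*$. It is regular because $t\Pi J\Pi-\lambda I$ is invertible on $\mathbf x_*^\perp$ for all $t\in[0,1]$. Now use the implicit function theorem and compactness. ∎

## 3. Construction of the Tensors

We first describe a piecewise linear network with two inputs $w_1,w_2\in[-1,1]$. We then realize the network, together with two clocks that supply its inputs, by one positive tensor.

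### 3.1. A piecewise linear network

Let $\operatorname{clip}(L)=\min\{1,\max\{0,L\}\}$. A *gate* is an equation $u=\operatorname{clip}(L)$, where $L$ is affine in the inputs and in unknowns with values in $[0,1]$. Gates express $1-a$, and also
$$\max\{a,b\}=\operatorname{clip}(b+\operatorname{clip}(a-b)),\qquad \min\{a,b\}=\operatorname{clip}(a-\operatorname{clip}(a-b)).\tag{3.1}$$
Define
$$\theta_j=\operatorname{clip}\big(2-10\operatorname{clip}(w_j)-10\operatorname{clip}(-w_j)\big),\qquad \theta=\tfrac12(\theta_1+\theta_2).$$
Thus $\theta_j=0$ exactly when $|w_j|\geq1/5$, and $\theta_j=1$ exactly when $|w_j|\leq1/10$.

For $1\leq i\leq 5$ let $\sigma_i(q)=\operatorname{clip}(11q-2i+1)$, which rises from 0 to 1 on $[\frac{2i-1}{11},\frac{2i}{11}]$. Put $T=\sigma_1-\sigma_3+\sigma_5$. Then $T$ maps $[0,1]$ to itself, and
$$T=0\ \text{ on }[0,\tfrac1{11}]\cup[\tfrac6{11},\tfrac9{11}],\qquad T=1\ \text{ on }[\tfrac2{11},\tfrac5{11}]\cup[\tfrac{10}{11},1].$$
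The *basic network* of depth $N$ has unknowns $s$ and $\mathbf q=(q_0,\dots,q_N)$, with equations
$$s=\operatorname{clip}\big(\theta+\tfrac13(q_0-q_N)\big),\qquad q_0=\operatorname{clip}(3s-1),\qquad q_k=T(q_{k-1})\quad(1\leq k\leq N).\tag{3.2}$$

Next take a quantified Boolean formula with variables $b_1,\dots,b_N$, quantified in this order, and with quantifier-free part $\varphi$. After adding a variable, we may assume that $b_1$ does not occur in $\varphi$. Let $\operatorname{val}(b_1,\dots,b_k)$ be the truth value when the first $k$ variables are fixed. Extend $\varphi$ to $[0,1]^N$ by reading $\wedge,\vee,\neg$ as $\min,\max,1-(\cdot)$.

For $\mathbf z\in[0,1]^N$, put
$$g_k=\sigma_2(q_{k-1}),\qquad b_k=\sigma_4(q_{k-1}),\qquad \hat z_k=\operatorname{clip}(3z_k-1),\qquad D_N=\varphi(b_1,\dots,b_N).$$
For $k=N,\dots,1$, compute
$$z'_k=\max\big\{\min\{1-g_k,D_k\},\ \min\{\hat z_k,\max\{g_k,D_k\}\}\big\}.$$
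Then let $D_{k-1}$ be $\max\{z_k',D_k\}$ if $b_k$ is existential, and $\min\{z_k',D_k\}$ if it is universal. Observe that
$$z_k'=D_k\ \text{ if }g_k=0,\qquad z_k'=\hat z_k\ \text{ if }g_k=1\text{ or }\hat z_k=D_k\in\{0,1\}.\tag{3.3}$$
The *extended network* consists of (3.2) and the equations $z_k=z_k'$.

Fix $\delta=1/100$. An *approximate solution* of either network satisfies each of these equations with error at most $\delta$. A *run* is a continuous path of inputs and approximate solutions that begins with $\theta=0$ and ends with $\theta=1$. No monotonicity is assumed.

**Lemma 3.1.**

(i) *Consider an approximate solution. If $\theta=0$, then all $q_k\leq\delta$. If $\theta=1$, then $s\geq1-3\delta$ and all $q_k\geq1-\delta$.*

(ii) *Every run passes in order through points $P_0,\dots,P_{3^N}$ such that $\theta(P_i)\leq0.35$ for even $i$ and $\theta(P_i)\geq0.65$ for odd $i$.*

*Proof.* (i) Each of the conditions $q_{k-1}\leq\delta$ and $q_{k-1}\geq1-\delta$ implies the same condition on $q_k$. So it suffices to treat $s$ and $q_0$.

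If $\theta=0$, then $s\leq\delta+q_0/3$. This gives successively $s\leq1/3+\delta$, $q_0\leq4\delta$, $s<1/3$ and $q_0\leq\delta$. If $\theta=1$, then $s\geq1-\delta-(1-q_0)/3$. This gives successively $s\geq2/3-\delta$, $q_0\geq1-4\delta$, $s\geq1-3\delta$ and $q_0\geq1-\delta$.

(ii) Call a passage from $[0,\delta]$ to $[1-\delta,1]$, or the reverse, a *sweep*. By (i), $q_0$ makes an upward sweep. During a sweep, $q_{k-1}$ takes the values $3/11$ and $7/11$ in the order given by the direction of the sweep. Hence $q_k$ makes three consecutive sweeps. By induction there are points $P_0,\dots,P_{3^N}$ at which $q_N\leq\delta$ and $q_N\geq1-\delta$ alternately.

If $q_N\leq\delta$, then $s<2/3$, since otherwise $q_0\geq1-\delta$. Hence $q_0\geq3s-1-\delta$ and $\theta+(q_0-q_N)/3\leq s+\delta$. It follows that $\theta\leq1/3+5\delta/3=0.35$.

If $q_N\geq1-\delta$, then likewise $s>1/3$, $q_0\leq3s-1+\delta$ and $\theta+(q_0-q_N)/3\geq s-\delta$. It follows that $\theta\geq0.65$. ∎

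Define $\mathbf z^\circ\in\{0,1\}^N$ by $z_k^\circ=\operatorname{val}(1,\dots,1,0)$, with $k-1$ ones. In particular, $z_1^\circ$ is the truth value of the formula.

**Lemma 3.2.** *Every run of the extended network ends with $\|\mathbf z-\mathbf z^\circ\|_\infty\leq\delta$.*

*Proof.* Let $\Omega$ be the set of $\mathbf q$ with $|q_k-T(q_{k-1})|\leq\delta$ for all $k\geq1$. If $\mathbf q\in\Omega$, $k\geq1$ and $q_k>1/11$, then $T(q_{k-1})>0$. Hence $q_{k-1}>1/11$ and $b_k\in\{0,1\}$. By induction, $b_1,\dots,b_k$ are all Boolean.

Call level $k$ *closed* if $q_{k-1}\geq3/11$. Carry out the recursion above with $\hat z_k$ replaced by $\operatorname{val}(b_1,\dots,b_{k-1},0)$ at every closed level. At the other levels $g_k=0$, so $\hat z_k$ is irrelevant. Denote the resulting vector $\mathbf z'$ by $\mathbf z^*(\mathbf q)$. We prove two statements about this computation by downward induction on $k$:

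* $(\mathrm a_k)$ If $q_k\geq10/11$, then $D_k=\operatorname{val}(b_1,\dots,b_k)$.
* $(\mathrm b_k)$ If level $k$ is closed, then $z^*_k=\operatorname{val}(b_1,\dots,b_{k-1},0)$.

Statement $(\mathrm a_N)$ is clear. Assume $(\mathrm a_k)$ and let level $k$ be closed. If $q_{k-1}\geq4/11$, then $g_k=1$. Otherwise $q_k\geq1-\delta$ and $b_k=0$, so $D_k$ equals the value substituted for $\hat z_k$. In both cases (3.3) gives $(\mathrm b_k)$. If $q_{k-1}\geq10/11$, then level $k$ is closed, $b_k=1$ and $q_k\geq1-\delta$. Thus $(\mathrm a_k)$ and $(\mathrm b_k)$ give $(\mathrm a_{k-1})$.

The map $\mathbf z^*$ is continuous on $\Omega$, again by downward induction. Indeed, $z_k^*=D_k$ on the closed set $\{q_{k-1}\leq3/11\}$, and $z_k^*$ is locally constant on the closed set $\{q_{k-1}\geq3/11\}$.

Along a run, put $d=\|\mathbf z-\mathbf z^*(\mathbf q)\|_\infty$. Initially no level is closed, so $\mathbf z'=\mathbf z^*$ and $d\leq\delta$. Whenever $d\leq1/3$, we have $\hat z_k=z_k^*$ at every closed level, so again $\mathbf z'=\mathbf z^*$ and $d\leq\delta$. By continuity $d\leq\delta$ throughout. At the end all $q_k\geq1-\delta$, and then $\mathbf z^*=\mathbf z^\circ$. ∎

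### 3.2. A stochastic tensor

Write either network as a list of gates. The coefficients of each gate, including the constant term, lie in $\frac16\mathbb Z$, and their absolute values sum to at most 24. Split each gate $u=\operatorname{clip}(L)$ into two *cells*,
$$u'=\min\{1,\,1-L/24\},\qquad u=\min\{1,\,24(1-u')\}.$$
This gives $K$ cells $u_i=\min\{1,M_i\}$. Here $K=O(N)$ for the basic network and $K=O(N+|\varphi|)$ for the extended one.

Each $M_i$ is affine and takes values in $[0,24]$ on the box of its arguments. It is therefore a combination of
$$1,\qquad u_l,\qquad 1-u_l,\qquad \tfrac12(1\pm w_j)$$
with nonnegative coefficients whose sum is at most 24.

Let $C_0$ be a sufficiently large absolute integer. The constants in the error estimates below do not depend on it. Set
$$\rho=\frac1{C_0K^2},\quad \mu_*=\frac{\rho^2}{2K},\quad \gamma=\frac{\rho}{C_0K},\quad \eta_1=\frac{\mu_*}{2000},\quad \eta_2=\frac{\gamma^{m-1}\eta_1}{10^5},\quad \varepsilon=\frac{\eta_2}{1000},\quad h=\frac1{40K}.\tag{3.4}$$

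The indices of our tensor are the $n=512K$ states of a system with two clocks and one token. A clock consists of four coins $\xi_1,\xi_2,\xi_3,y\in\{\pm1\}$. Its *reading* is
$$\ell=\tfrac38(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3)-\tfrac14y\in[-1,1].$$
The token occupies one of the $2K$ positions $(i,\pm)$.

For a distribution $\mathbf p$ on the states, let $w_j$ be the expected reading of clock $j$. Let $u_i^\pm$ be $K$ times the probability that the token is at $(i,\pm)$. Let $M_i(\mathbf p)$ be the combination above with $u_l$ replaced by $u_l^+$ and $1-u_l$ replaced by $u_l^-$. Define the generator $Q(\mathbf p)$ by the following independent moves.

* In clock $j$, each coin $\xi_l$ is redrawn at rate 1, and $y$ is redrawn at rate $\eta_j$. The new value is $\pm1$ with probability $(1\pm w_j)/2$.
* The token flips from $(i,-)$ to $(i,+)$ at rate $M_i(\mathbf p)$, and from $(i,+)$ to $(i,-)$ at rate $u_i^-$.
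* The token is redrawn uniformly at rate $\rho$.

All rates are linear forms in $\mathbf p$ with nonnegative coefficients. Hence $Q(\mathbf p)=\sum_kp_kQ^{(k)}$, where each $Q^{(k)}$ is a generator with exit rates at most $9+24K$. Define
$$\mathcal A_{i,j,k,i_4,\dots,i_m}=I_{ij}+h\big(Q^{(k)}_{ij}+\varepsilon(1/n-I_{ij})\big).\tag{3.5}$$
This tensor is positive and stochastic. By (3.4), its entries have a common denominator of size $n^{O(m)}$.

We have $V(\mathbf p)=Q(\mathbf p)\mathbf p+\varepsilon(\mathbf e/n-\mathbf p)$. Put $\nu=\mu+\varepsilon$ and $\mathbf c'=(\mu\mathbf c+\varepsilon\mathbf e/n)/\nu\in\Delta$. Then
$$\mathbf r(\mathbf p,\mu)=Q(\mathbf p)\mathbf p-\nu(\mathbf p-\mathbf c').\tag{3.6}$$
Every zero of $\mathbf r$ therefore satisfies
$$\mathbf p=\nu(\nu I-Q(\mathbf p))^{-1}\mathbf c'=\int_0^\infty\nu e^{-\nu\tau}e^{\tau Q(\mathbf p)}\mathbf c'\,d\tau.\tag{3.7}$$

**Lemma 3.3.** *Let $\mathbf c\in\Delta$, $0\leq\mu\leq\mu_*$ and $\mathbf r(\mathbf p,\mu)=\mathbf 0$. Then $|u_i^++u_i^--1|\leq\rho$ for all $i$. The values $u_i=u_i^+/(u_i^++u_i^-)$ give an approximate solution of the network with inputs $w_1,w_2$.*

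*Proof.* Sum (3.6) over the states of the clocks and multiply by $K$. Omitting the index $i$, and writing $c'_\pm$ for the corresponding marginals of $\mathbf c'$, we get
$$\pm u^-(M(\mathbf p)-u^+)+\rho(\tfrac12-u^\pm)=\nu(u^\pm-Kc'_\pm).\tag{3.8}$$
Each right side, and also their sum, has modulus at most $\nu K\leq\rho^2$. Adding the two equations proves the first claim.

If $u^+\leq3/4$, then $u^-\geq1/5$, and (3.8) gives $|M(\mathbf p)-u^+|\leq5\rho$. If $u^+>3/4$, then (3.8) gives
$$0<u^-(M(\mathbf p)-u^+)\leq\rho.$$
In that case $M(\mathbf p)>u^+$, and one of the two factors is at most $\sqrt\rho$. In all cases $|u^+-\min\{1,M(\mathbf p)\}|\leq2\sqrt\rho$.

Normalization changes $u^\pm$ by at most $\rho$, so every gate holds with error $O(\sqrt\rho)$. Each equation in (3.2) involves a bounded number of gates. The vector $\mathbf z'$ is computed from $g_k,b_k,\hat z_k$ by at most $K$ operations that are 1-Lipschitz in the maximum norm. All errors are thus $O(K\sqrt\rho)=O(C_0^{-1/2})$, which is at most $\delta$. ∎

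### 3.3. The equation of a clock

Fix $j\in\{1,2\}$ and write $\eta=\eta_j$. Let $B(w)$ be the $16\times16$ generator of clock $j$ when $w_j=w$. A subscript $[j]$ denotes the marginal of a vector on this clock. Regard $\ell$ as a vector in $\mathbb R^{16}$ and define
$$f(w,\mu)=\nu\,\ell^\top(\nu I-B(w))^{-1}\mathbf c'_{[j]}-w,\qquad |w|\leq1.$$
Taking the marginal of (3.6) and using $w_j=\ell^\top\mathbf p_{[j]}$, we obtain the identity
$$f(w_j,\mu)=\ell^\top(\nu I-B(w_j))^{-1}\,\mathbf r(\mathbf p,\mu)_{[j]}.\tag{3.9}$$
In particular, $f(w_j,\mu)=0$ at every zero of $\mathbf r$. This equation does not involve the state of the network.

Let $c_y$ be the mean of the coin $y$ of clock $j$ under $\mathbf c$.

**Lemma 3.4.** *The following hold for every $\mathbf c\in\Delta$.*

(i) *If $0\leq\mu\leq\eta/100$, then $f_w<0$, and every zero of $f$ has $|w|<1/10$. For $\mu=0$ the only zero is $w=0$.*

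(ii) *If $1000\eta\leq\mu\leq\mu_*$, then $f_w>0$ for $|w|\leq1/4$, and every zero of $f$ satisfies $|w-3w^3-2c_y|\leq0.006$.*

*Proof.* For $S\subseteq\{1,2,3\}$, let $E_S$ be the mean of $\prod_{l\in S}\xi_l$ under the distribution $\nu(\nu I-B(w))^{-1}\mathbf c'_{[j]}$. Let $E'_S$ be its mean under $\mathbf c'$. Then
$$(|S|+\nu)E_S=w\sum_{l\in S}E_{S\setminus\{l\}}+\nu E'_S,\qquad E_\emptyset=1.$$
Hence $E_S-w^{|S|}$ is a polynomial in $w$ with coefficients $O(\nu)$. In the same way, the mean of $y$ is $Y=(\eta w+\mu c_y)/(\eta+\nu)$. For $\mu\leq\mu_*$ we obtain
$$8f=w-3w^3-2Y+R,\qquad 8f_w=1-9w^2-\frac{2\eta}{\eta+\nu}+R_w,\qquad |R|,|R_w|\leq10^{-3}.$$

In case (i), $\nu\leq0.011\eta$. Thus $f_w<0$ and $|Y-w|\leq0.022$, so a zero satisfies $|w+3w^3|\leq0.045$. If $\mu=0$ and $w=0$, the distribution above is uniform, so $f(0,0)=0$.

In case (ii), $\eta/(\eta+\nu)\leq0.001$ and $|Y-c_y|\leq0.0021$. Both claims follow. ∎

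### 3.4. The positive Z-eigenpairs

For $\boldsymbol\beta\in\{0,1\}^N$, let $X_{\boldsymbol\beta}$ be the part of the unit cube on which
$$s\geq\tfrac{19}{20},\qquad q_k\geq\tfrac{19}{20}\ \text{ for all }k,\qquad \|\mathbf z-\boldsymbol\beta\|_\infty\leq\tfrac1{20}.$$

**Proposition 3.5.** *For the basic network, the tensor (3.5) has exactly one nonnegative Z-eigenpair. For the extended network, it has exactly one nonnegative Z-eigenpair with $(s,\mathbf q,\mathbf z)\in X_{\boldsymbol\beta}$ for each $\boldsymbol\beta$. All these eigenpairs are positive and regular. In each of them the coins are uniformly distributed and independent of the token.*

*Proof.* Let $\mu=0$. Lemma 3.4 gives $w_1=w_2=0$, so $\theta=1$. Put $\rho'=\rho+\varepsilon$. Equations (3.8) become $u^++u^-=1$ and
$$M=\chi(u):=u+\rho'\,\frac{u-1/2}{1-u},\qquad\text{where}\quad \chi'(u)=1+\frac{\rho'}{2(1-u)^2}.$$
The inverse $\psi=\chi^{-1}$ maps $[0,\infty)$ into $(0,1)$ and satisfies $0<\psi'\leq1$. The calculation in Lemma 3.3 gives $|\psi(M)-\min\{1,M\}|\leq2\sqrt\rho$. If $M\geq1+g$ with $g>0$, then $1-u\leq\rho'/(2g)$, and hence $\psi'(M)\leq\rho'/(2g^2)$.

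Each gate therefore holds exactly when $\operatorname{clip}$ is replaced by
$$\widetilde{\operatorname{clip}}(L)=\psi\big(24(1-\psi(1-L/24))\big).$$
This function is within $O(\sqrt\rho)$ of $\operatorname{clip}$. Its derivative lies in $(0,1]$, and is $O(\rho)$ for $L\leq-1/5$ and for $L\geq6/5$.

By (3.7), the cell values determine $\mathbf p$. Conversely, any solution of the smoothed network defines a distribution of the token, and its product with uniform coins is a zero of $V$. So the nonnegative eigenpairs correspond bijectively to the fixed points of the map $G(s,\mathbf q,\mathbf z)$ formed by the smoothed right sides of (3.2) and the smoothed $\mathbf z'$.

On $X_{\boldsymbol\beta}$, the unsmoothed map returns $q_k=1$, $\mathbf z=\boldsymbol\beta$ and $s\geq59/60$. The map $G$ differs from it by at most $\delta$, so $G$ maps $X_{\boldsymbol\beta}$ into itself.

We claim that $G$ is a contraction on this box in the maximum norm. Its $s$-component is $2/3$-Lipschitz. The gates for $q_0$, $\sigma_i(q_k)$ and $\hat z_k$ have arguments outside $(-1/5,6/5)$, so they are $O(\rho)$-Lipschitz. The smoothed operations (3.1) are 1-Lipschitz, because their two partial derivatives are nonnegative with sum at most 1. Smoothed negation is also 1-Lipschitz. Thus the remaining components of $G$ are $O(\rho)$-Lipschitz.

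Hence $G$ has exactly one fixed point in each box. For the basic network there is a single box, and Lemmas 3.1(i) and 3.3 place every solution in it.

For regularity, suppose that $DV(\mathbf p)\dot{\mathbf p}=\mathbf 0$ with $\dot{\mathbf p}\in\mathbf e^\perp$. Differentiating (3.9) gives $f_w\dot w_j=0$, so $\dot w_j=0$. Differentiating (3.8) gives $\dot u_i^++\dot u_i^-=0$ and $\dot u_i=\psi'(M_i)\dot M_i$. Thus $(\dot s,\dot{\mathbf q},\dot{\mathbf z})$ is fixed by the contraction $DG$, and it vanishes. Then all $\dot u_i^\pm$ vanish, so $\dot Q=0$. The equation reduces to $(Q(\mathbf p)-\varepsilon I)\dot{\mathbf p}=\mathbf 0$, which gives $\dot{\mathbf p}=\mathbf 0$. ∎

## 4. Lower Bounds for Continuation Methods

### 4.1. The motion of the clocks

Let $\mathcal A$ be the tensor (3.5), and let $\mathcal A_0$ be admissible. Since $\mu$ goes from $+\infty$ to $0$, the solution curve has a last point with $\mu=\mu_*$. The *tail* is the part of the curve from this point on.

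**Lemma 4.1.** *For $j=1,2$:*

(i) *at the first point of the tail, $|w_j|>1/4$;*

(ii) *at every point of the tail with $|w_j|\leq1/5$, we have $\mu<1000\eta_j$.*

*Proof.* We first show that $\nabla f\neq\mathbf 0$ along the curve. The row vector $\ell^\top(\nu I-B)^{-1}$ is not a multiple of $\mathbf e^\top$, because $\mathbf e^\top(\nu I-B)=\nu\mathbf e^\top$ and $\ell$ is not constant. By Lemma 2.2, the derivative of $\mathbf r_{[j]}$ maps onto the vectors of sum zero in $\mathbb R^{16}$. So the right side of (3.9) has nonzero differential at each point of the curve, and $\nabla f\neq\mathbf 0$ there.

Consider the zeros of $f$ with $\nabla f\neq\mathbf 0$ in the open rectangle $0<\mu<\mu_*$, $|w|<1$. They form a one-dimensional manifold, whose components are orbits of
$$\dot\mu=-f_w,\qquad \dot w=f_\mu.\tag{4.1}$$
The image under $(w_j,\mu)$ of the tail without its first point is connected. It therefore lies in a single orbit $\Gamma$.

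By Lemma 3.4(i), each level $0<\mu\leq\eta_j/100$ contains at most one zero, and the tail meets every such level. These zeros form a graph over $\mu$ that lies in $\Gamma$, and $\dot\mu>0$ on it. Consequently,
$$\text{from any point of }\Gamma,\text{ the backward orbit of (4.1) has }\mu\to0.\tag{4.2}$$

(i) Suppose that $|w_j|\leq1/4$ at the first point. Then $f_w>0$ there by Lemma 3.4(ii). Near this point the zero set is a graph over $\mu$ on which $\dot\mu<0$, and the part with $\mu<\mu_*$ belongs to $\Gamma$. The backward orbit from that part has $\mu\to\mu_*$, contrary to (4.2).

(ii) Suppose that a point of the tail has $|w_j|\leq1/5$ and $\mu\geq1000\eta_j$. By (i), its image lies in $\Gamma$. Lemma 3.4(ii) gives $|2c_y|\leq0.176+0.006$. A zero with $|w|=1/4$ in the strip $1000\eta_j\leq\mu\leq\mu_*$ would give $|2c_y|\geq0.203-0.006$, so there is no such zero.

In the part of the strip with $|w|<1/4$, the value of $\mu$ increases along backward orbits. The backward orbit from our point therefore never leaves this part. This again contradicts (4.2). ∎

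By Lemmas 3.3, 3.4(i) and 4.1(i), the tail up to any point with $\mu\leq\eta_2/100$ gives a run of the network.

### 4.2. Turning points and length

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For all $m\geq3$ and $N\geq1$ there is a tensor $\mathcal A\in\mathbb R^{[m,n]}$, with $n\leq CN$ and with integer entries between $1$ and $n^{Cm}$, such that:*

(i) *$\mathcal A$ has exactly one nonnegative Z-eigenpair, which is positive and regular;*

(ii) *for every admissible start, the solution curve has at least $3^N-1$ turning points, and the path traced by $\mathbf x$ has length at least $3^N/(70\sqrt n)$.*

*Proof.* Take (3.5) for the basic network and clear denominators. By Lemma 2.1 we may work with the stochastic tensor itself. Part (i) is Proposition 3.5. Let $P_0,\dots,P_{3^N}$ be the points of the tail given by Lemma 3.1(ii).

*Length.* Between consecutive points, $\theta$ changes by at least $0.3$, so some $w_j$ changes by at least $0.03$. Since $|\ell|\leq1$ and $\|\mathbf x\|_1\geq1$, the corresponding vectors satisfy
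$$0.03\leq\|\mathbf p-\tilde{\mathbf p}\|_1\leq2\|\mathbf x-\tilde{\mathbf x}\|_1\leq2\sqrt n\,\|\mathbf x-\tilde{\mathbf x}\|.$$
Summing over the $3^N$ consecutive pairs gives the bound.

*Turning points.* The parameter $t$ depends on $\kappa(\mathbf p)$ as well as on $\mu$, so we must control both. Put $\bar\kappa=\prod_k\mathbf e^\top\mathbf a_k$. Then $\kappa(\mathbf p)\leq\bar\kappa$ on $\Delta$.

For even $i$ we have $\theta(P_i)<1/2$. Hence $\theta_1<1$ and $|w_1|>1/10$. Lemma 3.4(i) gives $\mu>\eta_1/100$, and (2.2) gives
$$\frac{1-t}t>\frac{h\eta_1}{100\bar\kappa}.\tag{4.3}$$

For odd $i$ we have $\theta(P_i)>1/2$, so $|w_1|,|w_2|<1/5$. Lemma 4.1(ii) gives $\mu<1000\eta_2$, and so $\nu<1001\eta_2$. We claim that every entry of $\mathbf p$ is at least $\gamma$.

Run the chain with the fixed generator $Q(\mathbf p)$ from any state for a time $\tau\geq1/\nu$. This time exceeds both $1$ and $1/(1001\eta_2)$. Each redraw of a coin gives either value with probability at least $2/5$. So each coin ends at a prescribed value with probability bounded below by an absolute constant.

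The token flips at rate at most 25. It ends at a prescribed position if, in the last unit of time, it is redrawn exactly once, lands there, and does not flip afterward. This has probability at least $\rho e^{-26}/(2K)$.

The nine components move independently, so all entries of $e^{\tau Q(\mathbf p)}$ are at least an absolute constant times $\rho/K$. The times $\tau\geq1/\nu$ have weight $1/e$ in (3.7). This proves the claim, since $C_0$ is large.

It follows that $\kappa(\mathbf p)\geq\gamma^{m-1}\bar\kappa$. By (3.4),
$$\frac{1-t}t<\frac{1000h\eta_2}{\gamma^{m-1}\bar\kappa}=\frac{h\eta_1}{100\bar\kappa}.\tag{4.4}$$

By (4.3) and (4.4), for $0<i<3^N$ the function $t$ has a local extremum strictly between $P_{i-1}$ and $P_{i+1}$. It is a maximum for odd $i$ and a minimum for even $i$. Extrema of the same kind lie in disjoint intervals. No point is of both kinds, because $t$ is analytic and nonconstant. ∎

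Thus, for fixed $m$, the worst-case number of turning points is singly exponential in $n$ even when the best admissible start is chosen for each tensor. The regularity assumption cannot be dropped. Starting exactly at the eigenvector gives a branch with constant $\mathbf x$, so for these tensors that start is not admissible. Almost all starts in any neighborhood of it are admissible, and the theorem applies to them.

### 4.3. The eigenpair that is reached

Deciding the truth of a quantified Boolean formula is PSPACE-complete [21].

**Theorem 4.3.** *Fix $m\geq3$. From a quantified Boolean formula with $N$ variables one can compute in polynomial time a tensor $\mathcal A\in\mathbb R^{[m,n]}$, with integer entries between $1$ and $n^{O(m)}$, such that:*

(i) *$\mathcal A$ has at least $2^N$ regular positive Z-eigenpairs;*

(ii) *the solution curves of all admissible starts converge to the same regular eigenpair $(\lambda_*,\mathbf x_*)$;*

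(iii) *$x_{*,1}\geq19x_{*,2}$ if the formula is true, and $x_{*,2}\geq19x_{*,1}$ if it is false.*

*Hence it is PSPACE-hard to decide whether the endpoint satisfies $x_1>x_2$, however the admissible start is chosen.*

*Proof.* Take (3.5) for the extended network and clear denominators. Part (i) is Proposition 3.5.

By Lemmas 3.1(i) and 3.2, every point of the tail with $\mu\leq\eta_2/100$ has $(s,\mathbf q,\mathbf z)\in X_{\mathbf z^\circ}$. The limit of the curve is therefore the unique eigenpair in that box. This proves (ii).

Let $i$ be the cell that holds $z_1$. Give the numbers 1 and 2 to the states in which all coins equal $+1$ and the token is at $(i,+)$ and $(i,-)$, respectively. By Proposition 3.5, $x_{*,1}/x_{*,2}=z_1/(1-z_1)$. Since $z_1$ is within $1/20$ of the truth value, (iii) follows. ∎

The hardness is matched by an upper bound for rational tensors and admissible rational starts. Normalize by $\mathbf e^\top\mathbf x=1$, and adjoin the convex set $\{t\geq1,\ x_1>x_2\}$ to the set of positive solutions with $0\leq t<1$. The endpoint satisfies $x_1>x_2$ exactly when the initial point is connected to this convex set. Connectivity of two rational points in a semialgebraic set is decidable in polynomial space [6].

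The algorithm of [16, Section 4.1] looks for several eigenpairs. It follows curves forward from different starts, and backward from eigenpairs already found.

**Corollary 4.4.** *For all $m\geq3$ and $N\geq2$ there is a positive tensor of order $m$ and dimension $O(N)$, with at least $2^N$ regular positive Z-eigenpairs, on which every such procedure with admissible starts finds only one eigenpair.*

*Proof.* Use Theorem 4.3 with $\varphi=b_N$ and any quantifiers. Every forward curve ends at $(\lambda_*,\mathbf x_*)$. This eigenpair is regular, so for each homotopy only one arc with $t<1$ leaves it. That arc is the solution curve, and following it backward leads to $t=0$. ∎

### 4.4. Multilinear PageRank and moving starts

For stochastic $\mathcal A$ and $\mathcal A_0=\mathbf c\circ\mathbf e\circ\cdots\circ\mathbf e$, equation (2.1) becomes
$$\mathbf p=t\mathcal A\mathbf p^{m-1}+(1-t)\mathbf c.\tag{4.5}$$
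This is the multilinear PageRank equation with damping parameter $t$ and teleportation vector $\mathbf c$, whose solution curve is followed in [5]. It is also the fixed point homotopy of [9]. Theorems 4.2 and 4.3 therefore apply to both when they are followed to $t=1$ from an admissible $\mathbf c$, already for quadratic maps of a simplex. One might try to shorten the curve by changing $\mathbf c$ along the way.

**Theorem 4.5.** *Let $\mathcal A$ be the stochastic normalization of the tensor in Theorem 4.2 or 4.3. In (4.5), replace $\mathbf c$ by any smooth path $\mathbf c:[0,1]\to\Delta$ for which zero is a regular value of the homotopy on $\Delta\times(0,1)$. Then the length bound of Theorem 4.2 holds. For the tensor of Theorem 4.3, the curve still converges to $\mathbf x_*$ after normalization.*

*Proof.* The solution curve exists and has $t\to1$ for the reasons given in Section 2.2. Here $\kappa=1$, so $t$ and $\mathbf c$ are smooth functions of $\mu$. Thus $f$ is still a smooth function of $(w,\mu)$ alone, and (3.9) holds.

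Lemmas 3.3 and 3.4 are statements about one value of $\mu$ at a time, so they remain valid. The proof of Lemma 4.1(i) does not use that $\mathbf c$ is constant. The tail therefore still gives a run. The proofs of the length bound and of Theorem 4.3(ii) use no other property of the curve. ∎

## 5. Conclusions

Rank-one continuation reaches a nonnegative Z-eigenpair from every admissible start. We have shown that, for every order $m\geq3$, no rule for choosing such a start guarantees a subexponential curve on all positive tensors. This is so even when the eigenpair is unique and regular and the entries are polynomially bounded integers. When there are several eigenpairs, the one reached can be PSPACE-hard to determine, and all the others can be inaccessible to restarts. The constants in the construction are large, and we have not tried to optimize them.

Symmetric tensors behave differently. A positive nondegenerate local maximizer of $\mathbf x^\top\mathcal A\mathbf x^{m-1}$ on the sphere satisfies the hypothesis of Proposition 2.4, so an open set of starts then gives no turning points. We have not determined the length of the curve for a symmetric tensor and a random start.
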